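\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Metastable parallel retrieval of extensively many strategies\\ in a fully connected immune network at small load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the tripartite model of Agliari, Barra, Guerra and Moauro, $H$ helper clones form a Hopfield network which stores one random strategy for each of $P$ effector clones, and spurious states are read as parallel immune responses. We prove that, at every sufficiently small positive load $P/H$, this fully connected network can hold a number of strategies proportional to $H$ at the same time. With high probability, every large enough set of effector clones, up to a small fixed fraction of the repertoire, is switched on by some local minimum of the energy, apart from an arbitrarily small proportion of errors. Signs and graded amplitudes can be prescribed too, provided that each amplitude is small and their Euclidean norm is at most $1/5$. These minima are enclosed by barriers proportional to $H$ and last for an exponentially long time at low noise. We do not claim that a natural dynamics finds them. We also prove that such breadth has a price: in every stable state, a response made of many small amplitudes on a small fraction of the repertoire comes with a background whose norm exceeds a constant independent of the load.\\
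Keywords: Theoretical Immunology, Hopfield Model, Parallel Retrieval, Metastability
\end{abstract}

\section{Introduction}

An organism is seldom exposed to one antigen at a time. Its helper lymphocytes must keep many effector clones expanded together while leaving the others near rest. A statistical mechanics description of the immune system should therefore explain how one network can maintain many instructions at once.

Agliari, Barra, Guerra and Moauro \cite{ABGM} showed that helpers exchanging cytokines with B and killer cells behave as a Hopfield network \cite{Hop}, with one stored pattern, or ``strategy'', for each effector clone. They proposed that the spurious states of this network, a nuisance in neural modelling, are what allows parallel responses. They raised the question of how many strategies can be active together before the system falls into the spin-glass phase, and solved the model for a single strategy only. They also suggested, by analogy with the second principle of thermodynamics, that an ordered response always generates some disorder.

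Later work took another route. The fully connected network came to be regarded as a serial device, and extensive parallel retrieval was obtained by diluting the couplings between helpers and effectors \cite{multi,medium,saturation}.

Here we return to the fully connected network, with independent random patterns and a small positive load, and prove two results.

The first is that the number of strategies which can be held together is \emph{extensive}. Choose any set of effector clones, up to a small fixed fraction of the repertoire, and assign a small amplitude to each, with total norm at most $1/5$. Then some local minimum of the energy reproduces these amplitudes to any prescribed accuracy, keeps the remaining activity diffuse, and is enclosed by an extensive barrier (Theorem~\ref{th:main}). One typical realization of the patterns serves all these choices. The minima in question are glassy states: the roughness of the landscape, usually blamed for the loss of retrieval, is what holds the response in place.

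The second is that the diffuse activity cannot be removed. No stable state comes closer to such a prescription than a positive constant, however small the load (Theorem~\ref{th:cost}). This gives one precise form to the principle suggested in \cite{ABGM}.

Both results concern the energy landscape. We show that the states exist and that they persist at low noise. We do not show that they carry equilibrium weight or that a stimulus drives the system into them.

Section 2 lists the immunological requirements, Section 3 recalls the model and earlier work, Section 4 contains the theorems and the scheme of their proof, and Section 5 discusses what remains open. The three main estimates are proved in the appendices.

\section{The immunological scenario}

We take the agents from \cite{ABGM} and single out the features of a parallel response which enter our definitions.

\medskip
\emph{Breadth.} The clones to be expanded are selected by the antigens. Hence every set of clones of the allowed size should be manageable without changing the couplings.

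\medskip
\emph{Gradation.} Different clones may need signals of different strength and sign. We describe a task by a real vector, the \emph{target}, with one entry for each effector clone.

\medskip
\emph{Persistence.} A response should outlive the fluctuations of individual helpers. We therefore ask for stability against the joint change of a positive fraction of them.

\medskip
\emph{Contrast.} Clones outside the task always receive some signal. What matters is that nearly all of them receive much less than the selected ones, so that a threshold separates the two groups.

\section{The model}

\subsection{The statistical mechanics setting}

There are $H$ helper clones, with states $h\in\{-1,1\}^H$, and $P=B+K$ effector clones, of which $B$ are B clones and $K$ are killers. The cytokine couplings $\xi_i^\mu$ are independent uniform signs. They form an $H\times P$ matrix $\Xi$ with rows $\xi_i$. Throughout,
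\[
H\to\infty,\qquad P/H\to\alpha>0,
\]
so that our $\alpha$ is the total load $\alpha+\gamma$ of \cite{ABGM}. The vector of Mattis magnetizations and the energy are
\begin{equation}
m(h)=\frac1H\sum_{i=1}^H h_i\xi_i\in\R^P,\qquad \cH(h)=-\frac H2|m(h)|^2 .
\end{equation}
The effector activities are standard Gaussian variables, coupled to the helpers with strength $\sqrt{\beta/H}\,\xi_i^\mu$. Integrating them out leaves the Hopfield weight $e^{-\beta\cH(h)}$. Given $h$, the activity of clone $\mu$ has mean $\sqrt{\beta H}\,m_\mu(h)$, so we call $m(h)$ the \emph{response}.

We write $|\cdot|$ for the Euclidean norm, $\|\Xi\|$ for the operator norm, and $x_I$ for the restriction of a vector to a set $I$ of coordinates. The letters $C,c$ denote positive constants which may change from line to line. They are absolute unless a dependence is indicated.

A configuration is \emph{stable} if no single flip lowers its energy. We call $h$ \emph{protected} if it minimizes $\cH$ in the Hamming ball of radius $\lfloor\alpha^2H\rfloor$ around itself, and
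\begin{equation}\label{protected}
\cH(h')\ge \cH(h)+\alpha^3H\qquad\text{for every $h'$ at distance }\lfloor\alpha^2H\rfloor\text{ from }h.
\end{equation}

\subsection{On spurious states in the neural network}

Mixtures of finitely many patterns were found by Amit, Gutfreund and Sompolinsky \cite{AGS1}, whose replica analysis shows that they tolerate a much smaller load than single patterns \cite{AGS2}. Newman \cite{Newman} proved that single patterns are surrounded by extensive barriers at small load, and definition (\ref{protected}) follows his. Koml\'os and Paturi \cite{KP} studied the basins of attraction and constructed extraneous stable states. Gayrard \cite{Gayrard} constructed a large family of stable mixtures of a fixed number of patterns, for $P=O(H/\log H)$. The equilibrium free energy at every load has recently been identified \cite{free}, but it does not describe the metastable states considered here.

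Closer to our approach, Gardner \cite{Gardner} computed the expected number of stable states with a given overlap with one pattern. An expectation does not prove existence, and stability under single flips does not give a barrier. For the Sherrington--Kirkpatrick model and for random graphs, states whose local fields have a gap were constructed by Dandi, Gamarnik and Zdeborov\'a \cite{DGZ} and by Minzer, Sah and Sawhney \cite{MSS}.

From \cite{DGZ} we borrow a general plan: a second moment estimate, amplified by concentration as in Frieze's argument \cite{Frieze}, and transferred between disorder distributions by Lindeberg's method \cite{Chatterjee}. The steps specific to this paper are an estimate on the angles between the responses of gapped Hopfield states, its use to prescribe the response, and a cavity argument which excludes unwanted condensed patterns. We know of no earlier construction of metastable states with extensively many prescribed overlaps in the fully connected model.

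\section{Parallel activation: formalization and outcomes}

Let $y\in\R^P$ be a target. We say that $h$ \emph{sustains $y$ with accuracy $\eta$} if $h$ is protected, $|m(h)|\le 4/5+\eta$, and
\begin{equation}\label{sustain}
\big|(m(h)-y)_I\big|\le\eta+\sqrt2\,\Big(\frac{|I|}{P}\Big)^{1/4}\qquad\text{for every }I\subset\{1,\dots,P\}.
\end{equation}
Suppose that $y$ involves a small fraction of the repertoire. Applied to the support of $y$, condition (\ref{sustain}) says that the selected clones receive the prescribed signals. Applied to other sets, it says that no small group of bystanders receives a comparable total signal.

\begin{theorem}\label{th:main}
There is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$ and $\eta>0$, there are $\delta,c>0$, depending on $\alpha$ and $\eta$, for which the following holds when $H$ is large. Call $y\in\R^P$ admissible if $|y|\le1/5$ and $\|y\|_\infty\le\delta$.
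\begin{itemize}
\item[(i)] For each deterministic admissible $y$, with probability at least $1-e^{-cH}$ some configuration sustains $y$ with accuracy $\eta$.
\item[(ii)] With probability at least $1-e^{-cH}$, every admissible $y$ with at most $\delta P$ nonzero entries is sustained with accuracy $\eta$ by some configuration.
\end{itemize}
\end{theorem}

The simplest task is a set $S$ of $n$ clones, each to be elicited or suppressed. Read clone $\mu$ as elicited if $m_\mu>1/(10\sqrt n)$, as suppressed if $m_\mu<-1/(10\sqrt n)$, and as resting otherwise. The clones outside $S$ should be resting.

\begin{corollary}\label{cor:sets}
For $\alpha\in(0,\alpha_0]$ and $\theta\in(0,1)$ there are $n_0$ and $\delta'>0$ such that, with probability tending to one, the following holds. For every task with $n_0\le n\le\delta'P$ there is a protected configuration in which at most $\theta n$ of the $P$ clones are read incorrectly.
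\end{corollary}

\begin{proof}
Take $\eta=\sqrt\theta/30$, $n_0\ge\delta^{-2}$, and $\delta'\le\delta$ with $\sqrt2\,\delta'^{1/4}\le\eta$. Apply (ii) to the target equal to $\pm1/(5\sqrt n)$ on $S$ and to zero elsewhere. A misread clone has $|m_\mu-y_\mu|\ge1/(10\sqrt n)$. A set $I$ of $\lceil\theta n\rceil$ such clones would give $|(m-y)_I|\ge3\eta$, contradicting (\ref{sustain}).
\end{proof}

Since $n\le P$, the order $n\asymp H$ is the best possible. The next theorem shows that a background must be allowed in (\ref{sustain}). It puts no restriction on the norm of the target and requires no barrier.

\begin{theorem}\label{th:cost}
There are absolute constants $c_0,\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$, there is $\delta=\delta(\alpha)>0$ for which, with probability tending to one,
\[
|m(h)-y|\ge c_0
\]
for every stable $h$ and every $y$ with $\|y\|_\infty\le\delta$ and at most $c_0P$ nonzero entries.
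\end{theorem}

Theorem~\ref{th:cost} is proved in Appendix C. We now turn to Theorem~\ref{th:main}. From here on $\alpha$ is below a small absolute constant.

\subsection{The statistical mechanics analysis of broad responses}

Let $\Xi_J$ be the submatrix formed by the rows in $J$. For uniform signs, and also for standard Gaussian entries, $\|\Xi_J\|\le\sqrt{|J|}+C(\sqrt P+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.6.1]{Ver}. Take $t^2=P$ for the whole matrix, and $t^2=P+2|J|\log(eH/|J|)$ in a union bound over $J$. We obtain an absolute $C_1\ge1$ such that, with probability at least $1-Ce^{-P}$,
\begin{equation}\label{norms}
\|\Xi\|\le2\sqrt H,\qquad \|\Xi_J\|^2\le C_1H\big(\alpha+d\log(e/d)\big)\quad\text{for all $J$, where }d=|J|/H .
\end{equation}
We fix the gap
\[
\kappa=8C_1\alpha .
\]
A pair $(h,x)$ is an \emph{$\eps$-seed} if $|x|\le1$, $|m(h)-x|\le\eps$, and $h_i\,\xi_i\cdot x\ge\kappa/2$ for all but at most $\eps^2H$ helpers.

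\begin{lemma}\label{lem:well}
Assume (\ref{norms}), $\eps\le\alpha^4$ and $H$ large. For every $\eps$-seed $(h,x)$ there is a protected $h^*$ with $|m(h^*)-x|\le5\sqrt\eps$.
\end{lemma}

\begin{proof}
Let $h'$ be obtained from $h$ by flipping a set $J$ with $d=|J|/H\le2\alpha^2$. Then $m(h')=m(h)-2\sigma$, where $\sigma=H^{-1}\sum_{i\in J}h_i\xi_i$. Since $d\log(e/d)\le\alpha$, (\ref{norms}) gives $|\sigma|^2\le2C_1\alpha d=\kappa d/4$. By Cauchy--Schwarz, the exceptional helpers contribute at most $2\eps$ in absolute value to $x\cdot\sigma$. Hence $x\cdot\sigma\ge\kappa d/2-3\eps$, and
\begin{equation}\label{cone}
\frac{\cH(h')-\cH(h)}H=2\,m(h)\cdot\sigma-2|\sigma|^2\ge\frac{\kappa d}2-8\eps .
\end{equation}
Let $h^*$ minimize $\cH$ in the ball $d\le2\alpha^2$. By (\ref{cone}) it has $d\le16\eps/\kappa\le2\alpha^3$, so $|m(h^*)-m(h)|\le4\sqrt\eps$. The ball of radius $\lfloor\alpha^2H\rfloor$ around $h^*$ lies inside the first ball. On its boundary $d\ge\alpha^2/2$, and the right side of (\ref{cone}) is at least $2\alpha^3-8\alpha^4\ge\alpha^3$.
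\end{proof}

It remains to find a seed with $x$ in the set
\begin{equation}
X_y=\Big\{x\in\R^P:\ |x|\le\tfrac45,\quad \|x-y\|_\infty\le\frac{\log P}{\sqrt P},\quad \sum_\mu(x_\mu-y_\mu)^4\le\frac4P\Big\}.
\end{equation}
We first do so for Gaussian couplings, where all directions in $\R^P$ are equivalent. There it is enough to show that the responses of gapped states are spread widely over the sphere.

\begin{proposition}\label{prop:gauss}
Let $\Xi$ have independent standard Gaussian entries. Uniformly in $|y|\le1/5$, with probability at least $e^{-o(H)}$ there is $h$ such that $m(h)\in X_y$ and $h_i\,\xi_i\cdot m(h)\ge3\kappa/4$ for all $i$.
\end{proposition}

The next statement raises this small probability to nearly one and returns to dichotomic couplings.

\begin{proposition}\label{prop:binary}
Let $\Xi$ have independent uniform signs. For every $\eps\in(0,1)$ there are $\delta,c>0$, depending on $\alpha$ and $\eps$, such that, for $H$ large and every $y$ with $|y|\le1/5$ and $\|y\|_\infty\le\delta$, an $\eps$-seed with $x\in X_y$ exists with probability at least $1-e^{-cH}$.
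\end{proposition}

The two propositions are proved in Appendices A and B.

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $x\in X_y$, Cauchy--Schwarz gives $|(x-y)_I|\le\sqrt2(|I|/P)^{1/4}$. So (i) follows from Proposition~\ref{prop:binary} and Lemma~\ref{lem:well}, with $\eps\le\min(\alpha^4,\eta^2/25)$.

For (ii), assume $\eta\le1$ and apply (i) with accuracy $\eta/2$. Its rate $c$ remains valid when $\delta$ is decreased. The admissible targets with at most $\delta P$ nonzero entries contain an $\eta/2$-net of size at most $(C/\eta\delta)^{\delta P}$. This is less than $e^{cH/2}$ for small $\delta$, and a union bound concludes.
\end{proof}

\subsection{Noise, lymphocytosis and the cost of a broad response}

We relate the theorems to three themes of \cite{ABGM}.

\begin{itemize}
\item \emph{Noise and lymphocytosis.} A poly-clonal activation of strength $\Phi\ge0$ changes the weight to
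\[
W(h)=\exp\Big(-\beta\cH(h)+\sqrt\beta\,\Phi\sum_i\chi_ih_i\Big),\qquad \chi_i=K^{-1/2}\sum_{\mu\le K}\xi_i^\mu .
\]
Assume (\ref{norms}), so that $|\sum_i\chi_ih_i|\le2H$. Start any single-flip Markov chain which is reversible for $W$ at a protected state $h^*$. At any given time, it is at a given boundary point $h'$ of the protecting ball with probability at most
\[
W(h')/W(h^*)\le\exp\big(-\beta\alpha^3H+4\sqrt\beta\,\Phi H\big).
\]
For $\beta\ge\beta_0(\alpha,\Phi)$ this is at most $e^{-3H}$. With probability at least $1-e^{-H}$ the chain then stays in the ball for $e^H$ steps, and meanwhile its response stays within $4\alpha$ of $m(h^*)$.

\item \emph{The spin-glass escape.} At a fixed small load, Theorem~\ref{th:cost} excludes stable states close to a symmetric mixture of $n$ strategies, for all $n$ between a constant depending on $\alpha$ and $c_0P$. Clean mixtures do collapse when too many strategies are requested. Theorem~\ref{th:main} shows that parallel responses exist far beyond this collapse.

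\item \emph{Work and heat.} Regard $|y|^2$ as the ordered part of a broad response and $|m(h)-y|^2$ as the disordered part. By Theorem~\ref{th:main} the ordered part can be about $1/16$ of the total $|m(h)|^2$, or more. By Theorem~\ref{th:cost} and (\ref{norms}), the disordered part is always at least a fraction $c_0^2/4$ of the total. Neither bound depends on the load.
\end{itemize}

\section{Outlook}

At small positive load, the spurious states of the fully connected network are rich enough to hold extensively many strategies, with prescribed signs and amplitudes, behind extensive barriers. In this metastable sense the proposal of \cite{ABGM} is correct without any dilution. The response is necessarily accompanied by a macroscopic background, but this background can be spread so thinly that a threshold still identifies almost all the selected clones.

This does not contradict the theory of diluted networks \cite{multi,medium,saturation}, which concerns parallel retrieval in equilibrium. It suggests that the advantage of dilution lies in access to the parallel states and in tolerance to noise, since existence alone does not require it.

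Three questions remain open. The first is access: Huang and Sellke \cite{HS} give strong evidence that gapped states of spin glasses are hard to find, and the same may be true here. The second is the largest attainable ordered fraction, for which we have only the two bounds above. The third is whether Theorem~\ref{th:main}, with a smaller amplitude and suitably changed constants, holds at every load. The main missing step is a version of Lemma~\ref{lem:pairs} below.

\section*{Appendix A: The second moment calculation for Gaussian couplings}

In this appendix $\Xi$ is Gaussian. For a standard normal $G$ let
\[
p=\Pr(|G|\ge\kappa),\qquad \bar r=\E\big[\,|G|\ \big|\ |G|\ge\kappa\big].
\]
For small $\alpha$ we have $\sqrt{2/\pi}\le\bar r<4/5$ and $p^{H}\ge e^{-\kappa H}\ge C^{-P}$. Put $v(h)=m(h)/|m(h)|$ and define the set of gapped states
\[
\cG=\big\{h:\ \big||m(h)|-\bar r\big|\le H^{-1/4},\quad h_i\,\xi_i\cdot v(h)\ge\kappa\text{ for all }i\big\}.
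\]
For $H$ large, each $h\in\cG$ satisfies $|m(h)|\le4/5$ and $h_i\,\xi_i\cdot m(h)\ge3\kappa/4$.

\begin{lemma}\label{lem:pairs}
We have $\E|\cG|=(e\bar r^2/\alpha)^{P/2}p^He^{o(H)}$. Moreover, uniformly over measurable $f\ge0$,
\begin{equation}\label{pairs}
\E\sum_{h,h'\in\cG}f\big(v(h)\cdot v(h')\big)\le e^{o(H)}\,(\E|\cG|)^2\sup_{|q|\le1}\frac{f(q)}{(1+0.55\,q^2)^{P/2}} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{One configuration.} Fix $h$ and set $g=\Xi v(h)$. Its component along $h/\sqrt H$ is $t=\sqrt H|m(h)|$, which has the chi distribution with $P$ degrees of freedom. Its component orthogonal to $h$ is an independent standard Gaussian vector of $h^\perp$. Relative to the standard Gaussian measure of $\R^H$, the vector $g$ therefore has density
\[
\frac{\sqrt{2\pi}}{2^{P/2-1}\Gamma(P/2)}\;t^{P-1}\,\mathbf 1_{\{t>0\}} .
\]
On the allowed range of $t$ this equals $(e\bar r^2/\alpha)^{P/2}e^{o(H)}$. The regions $\{h_ig_i\ge\kappa\ \forall i\}$ are disjoint as $h$ varies, and their union has Gaussian measure $p^H$. On this union $t/\sqrt H=H^{-1}\sum_i|g_i|$, and the norm constraint holds with conditional probability tending to one, by Chebyshev's inequality. This proves the first claim.

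\medskip
\emph{Close pairs.} Write $\rho=h\cdot h'/H$. For each $h$, at most $2(4e/\alpha)^{\alpha H/4}$ configurations $h'$ have $|\rho|>1-\alpha/2$. Since $\E|\cG|\ge(c/\alpha)^{P/2}$, this number is at most $2^{-P/2}\E|\cG|$ for small $\alpha$. The contribution of these pairs thus obeys (\ref{pairs}).

\medskip
\emph{The other pairs.} Fix $h,h'$ with $|\rho|\le1-\alpha/2$. Introduce the two-column matrices $U=(h,h')$, $M=(m(h),m(h'))$ and $V=(v(h),v(h'))$, and the $2\times2$ matrices
\[
R=U^{\sf T}U/H,\qquad Q=M^{\sf T}M,\qquad \Omega=V^{\sf T}V .
\]
The off-diagonal entries of $R$ and $\Omega$ are $\rho$ and $q=v(h)\cdot v(h')$. The matrix $HQ$ is Wishart with $P$ degrees of freedom and covariance $R$. By Stirling's formula, $Q$ has density
\begin{equation}\label{wishart}
e^{o(H)}\,(e/\alpha)^{P}\,(\det Q)^{(P-3)/2}\,(1-\rho^2)^{-P/2}\,e^{-\frac H2\tr R^{-1}Q}.
\end{equation}

Let $\Pi$ be the projection onto the orthogonal complement of $h,h'$. Conditionally on $M$, the matrix $\Xi V$ has the law of
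\begin{equation}\label{cond}
UR^{-1}M^{\sf T}V+\Pi\mathbf Z,
\end{equation}
where the rows $(Z_i,Z_i')$ of $\mathbf Z$ are independent pairs of standard normals with correlation $q$. We denote their law by $\Pr_q$. On the other hand,
\[
\mathbf Z=H^{-1/2}UR^{-1/2}\,Y\,\Omega^{1/2}+\Pi\mathbf Z,
\]
where $Y$ is a $2\times2$ standard Gaussian matrix independent of $\Pi\mathbf Z$. This coincides with (\ref{cond}) when $Y$ equals
\[
Y_0=H^{1/2}R^{-1/2}M^{\sf T}V\Omega^{-1/2},\qquad\text{for which}\quad |Y_0|^2=H\tr R^{-1}Q .
\]
The columns of $H^{-1/2}UR^{-1/2}$ are orthonormal. Hence, if $|Y-Y_0|\le H^{-2}$, the entries of $\mathbf Z$ and of (\ref{cond}) differ by at most $1/H$. By the symmetry of the ball and Jensen's inequality, this event has probability at least $cH^{-8}e^{-|Y_0|^2/2}$. With $\kappa'=\kappa-1/H$ we conclude that
\[
\Pr(h,h'\in\cG\mid M)\le CH^8e^{\frac H2\tr R^{-1}Q}\;\Pr_q\big(h_iZ_i\ge\kappa',\ h_i'Z_i'\ge\kappa'\ \ \forall i\big).
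\]

The exponential cancels the one in (\ref{wishart}). Also $\det Q=|m(h)|^2|m(h')|^2(1-q^2)$, and the events on the right are disjoint as $(h,h')$ varies. Integrating over the two norms and summing over these pairs, we bound their contribution by $e^{o(H)}(\E|\cG|)^2\int_{-1}^1 f(q)\mathcal J(q)\,dq$, where
\[
\mathcal J(q)=p^{-2H}(1-q^2)^{\frac{P-3}2}\,\E_q\Big[(1-\hat\rho^2)^{-P/2};\ |\hat\rho|\le1-\tfrac\alpha2,\ \ |Z_i|,|Z'_i|\ge\kappa'\ \forall i\Big]
\]
and $\hat\rho=H^{-1}\sum_i\sgn(Z_iZ_i')$. The function $\mathcal J$ is even, and $1-\hat\rho^2\ge\alpha/2$ on the event considered. It remains to prove that $\mathcal J(q)\le e^{o(H)}(1+0.55q^2)^{-P/2}$.

\medskip
\emph{Small angles.} Let $q=\cos\theta$ with $0<\theta\le\theta_0\le1$, and discard the constraints on $|Z_i|,|Z_i'|$. Each pair has opposite signs with probability $\theta/\pi$. Outside an event of probability $2e^{-c\theta H}$, the fraction of such pairs lies in $[\theta/2\pi,1/2]$, and then $1-\hat\rho^2\ge\theta/\pi$. Therefore
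\[
\mathcal J(q)\le C^P\theta^{P-3}\big(\theta^{-P/2}+\alpha^{-P/2}e^{-c\theta H}\big)\le e^{o(H)}\big[(C\theta_0)^{P/2}+(C\alpha)^{P/2}\big],
\]
where we used $\sup_\theta\theta^{P-3}e^{-c\theta H}\le(C\alpha)^{P-3}$. We fix an absolute $\theta_0$ with $C\theta_0\le1/2$. For small $\alpha$ the bound is then at most $e^{o(H)}2^{-P/2}$, which suffices.

\medskip
\emph{The remaining angles.} Let $|q|\le\cos\theta_0$. The bivariate normal density and its first two derivatives in $q$ are now bounded by $Ce^{-c(z^2+z'^2)}$. Let $p_q=\Pr_q(|Z_1|,|Z_1'|\ge\kappa')$. It depends on $q$ only through the probability of the square $[-\kappa',\kappa']^2$, which is even in $q$ and has second derivative $O(\alpha^2)$. Thus
\[
p_q\le p^2\big(1+C\alpha^2q^2+C/H\big).
\]
Conditionally on the constraints on $|Z_i|,|Z_i'|$, the signs $\sgn(Z_iZ_i')$ are independent, with mean
\[
\rho_q=\tfrac2\pi\arcsin q+O(\alpha|q|).
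\]
Indeed, the unconditional mean is $\frac2\pi\arcsin q$, we have $p_q=1-O(\alpha)$, and the contribution of the excluded strips vanishes at $q=0$ and has derivative $O(\alpha)$.

By Hoeffding's inequality, each of the at most $H+1$ values $\rho$ of $\hat\rho$ has conditional probability at most $e^{-H(\rho-\rho_q)^2/2}$. For $|\rho|\le1-\alpha/2$ we claim that
\begin{equation}\label{laplace}
-\frac\alpha2\log(1-\rho^2)-\frac12(\rho-\rho_q)^2\le-\frac\alpha2\log(1-\rho_q^2)+C\alpha^2q^2 .
\end{equation}
We have $|\rho_q|\le1-2c_1$ for an absolute $c_1>0$. If $|\rho-\rho_q|\ge c_1$, the left side is negative for small $\alpha$. Otherwise, Taylor's formula bounds the difference of the two logarithmic terms by $C\alpha(|q||\rho-\rho_q|+|\rho-\rho_q|^2)$, and (\ref{laplace}) follows by maximizing over $\rho$. Altogether,
\[
\frac1H\log\mathcal J(q)\le\frac\alpha2\log\frac{1-q^2}{1-(\frac2\pi\arcsin q)^2}+C\alpha^2q^2+o(1).
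\]
The power series of $(\frac2\pi\arcsin q)^2$ in $q^2$ has nonnegative coefficients with sum one, and the first is $4/\pi^2$. Hence
\[
1-\big(\tfrac2\pi\arcsin q\big)^2\ge(1-q^2)\big(1+(1-\tfrac4{\pi^2})q^2\big).
\]
Since $1-4/\pi^2>0.59$, the term $C\alpha^2q^2$ is absorbed, for small $\alpha$, by lowering this coefficient to $0.55$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
\emph{Covering the sphere.} For a unit vector $w$, let $N(w)$ count the $h\in\cG$ with $v(h)$ within $45^\circ$ of $w$. Integrals over $w$ refer to the uniform probability on the sphere. A cap of angular radius $\theta\le90^\circ$ has measure at most $(\sin\theta)^{P-1}$, and equal to $(\sin\theta)^Pe^{o(H)}$ for fixed $\theta$. So $\int N=|\cG|\,2^{-P/2}e^{o(H)}$.

The intersection of the $45^\circ$ caps around $v$ and $v'$ lies in the cap $\{w\cdot(v+v')\ge\sqrt2\}$. Its measure is therefore at most $f(v\cdot v')$, where
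\[
f(q)=\Big(\frac q{1+q}\Big)^{(P-1)/2}\ \text{ for }q>0,\qquad f(q)=0\ \text{ for }q\le0 .
\]
On $[0,1]$ we have $3q\le(1+q)(1+0.55q^2)$. To check this, bound $q^2+q^3$ below by its tangent at $0.8$, which shows that the difference is at least $0.0848-0.064q$. Thus (\ref{pairs}) gives
\[
\E\int N^2\le e^{o(H)}(\E|\cG|)^2\,3^{-P/2}.
\]

By (\ref{pairs}) with $f=1$ and the Paley--Zygmund inequality, $|\cG|\ge\E|\cG|/2$ with probability $\pi_H\ge e^{-o(H)}$. By Markov's inequality, $\int N^2$ exceeds $2/\pi_H$ times its mean with probability at most $\pi_H/2$. On an event $\mathcal A$ of probability at least $e^{-o(H)}$, the set $\{N>0\}$ therefore has measure at least
\[
\Big(\int N\Big)^2\Big/\int N^2\ \ge\ (3/4)^{P/2}e^{-o(H)} .
\]
This exceeds the measure of a cap of radius $59.9^\circ$. By L\'evy's isoperimetric inequality \cite{Ledoux}, the $30.2^\circ$ neighbourhood of $\{N>0\}$ has measure larger than $1/2$. On $\mathcal A$, the $1$-Lipschitz function
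\[
T(w)=\max_{h\in\cG}\,m(h)\cdot w
\]
thus has median $T_0\ge(\sqrt{2/\pi}-o(1))\cos75.2^\circ>1/5$.

\medskip
\emph{Tuning the amplitude.} On $\mathcal A$, choose $\omega$ with $T_0\cos\omega=|y|$. Let $(w_1,w_2)$ be a uniform orthonormal pair independent of $\Xi$. Given $\Xi$, the vector $w=w_1\cos\omega+w_2\sin\omega$ is uniform. Let $h$ attain $T(w_1)$. By concentration on the sphere, $T(w_1)-T_0$ and $m(h)\cdot w_2$ are $O(P^{-1/2})$ in probability. So, with probability at least $e^{-o(H)}$ over $\Xi$ and an independent uniform $w$, there is $h\in\cG$ with
\begin{equation}\label{tuned}
\big|m(h)\cdot w-|y|\big|\le\frac{\log P}{2\sqrt P}.
\end{equation}
A common rotation of the rows of $\Xi$ preserves its law and the set $\cG$, and rotates all the responses. Hence the same bound holds for a fixed unit vector $w$ with $y=|y|w$.

\medskip
\emph{Spreading the background.} Select the first $h\in\cG$, in lexicographic order, which satisfies (\ref{tuned}). Its existence and its identity are invariant under rotations fixing $w$. Conditionally on existence, the component $u$ of $m(h)$ orthogonal to $w$ therefore has a uniform direction in $w^\perp$, and $|u|\le4/5$. With conditional probability tending to one, $\|u\|_\infty\le\log P/(2\sqrt P)$ and $\sum_\mu u_\mu^4\le3/P$. Together with (\ref{tuned}), this gives $m(h)\in X_y$. All the estimates are uniform in $y$.
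\end{proof}

\section*{Appendix B: From Gaussian to dichotomic couplings}

We prove Proposition~\ref{prop:binary}. Large overlaps with individual patterns are sensitive to the law of the couplings. We therefore compare the two models through a cost function which ignores such overlaps, and exclude them afterwards.

Put $\eps_1=\eps^2/12$. We shall choose constants $s,\zeta\in(0,1]$, $\lambda\ge1$, $A\ge1$ and $\delta\le1/(2A)$, in this order. Constants $C_\alpha$ depend only on $\alpha$. Let $\mathcal X\subset X_y$ be a $\zeta$-net of $X_y$ with at most $(3/\zeta)^P$ points, and set
\[
\ell_\mu=A\Big(|y_\mu|+\frac{\log P}{\sqrt P}\Big).
\]
For $H$ large and $x\in X_y$,
\begin{equation}\label{ell}
H^{-1/2}\le\ell_\mu\le1,\qquad |x_\mu|\le\ell_\mu/A,\qquad \sum_\mu\ell_\mu^3\le A^3\delta .
\end{equation}
Fix a smooth $\phi:\R\to[0,1]$ equal to $1$ on $(-\infty,\kappa/2]$ and to $0$ on $[3\kappa/4,\infty)$, and let $\psi(t)=t/\sqrt{1+t^2}$. Define
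\begin{equation}\label{loss}
L(h,x)=\frac1H\sum_i\phi(h_i\,\xi_i\cdot x)^2+\sum_\mu\ell_\mu^2\,\psi\Big(\frac{m_\mu(h)-x_\mu}{\ell_\mu}\Big)^2,\qquad L_*=\min_{h,\ x\in\mathcal X}L(h,x).
\end{equation}

\medskip
\emph{Step 1: Gaussian concentration.} The function $\sqrt L$ is the Euclidean norm of a vector with Lipschitz entries. It is $C_\alpha H^{-1/2}$-Lipschitz in $\Xi$ for the Frobenius norm, and so is $\sqrt{L_*}$. When $\|\Xi\|\le2\sqrt H$, it is also $C_\alpha$-Lipschitz in $x$. These constants do not depend on $A$.

By Proposition~\ref{prop:gauss} and (\ref{norms}), for Gaussian couplings $\sqrt{L_*}\le C_\alpha\zeta$ with probability at least $e^{-o(H)}$. Gaussian concentration \cite{Ledoux} forces $\E_{\rm G}\sqrt{L_*}\le C_\alpha\zeta+o(1)$. For a small $s=s(\alpha)$ it also gives
\[
\E_{\rm G}\,e^{sHL_*}\le2\exp\big(2sH(\E_{\rm G}\sqrt{L_*})^2\big).
\]
We choose $\zeta$ so that the right side is at most $e^{sH\eps_1}$ for $H$ large.

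\medskip
\emph{Step 2: replacement of the entries.} Choose $\lambda$ with $2^H(3/\zeta)^P\le e^{\lambda H\eps_1/2}$, and set
\[
F(\Xi)=\Big(\sum_{h,\ x\in\mathcal X}e^{-\lambda HL(h,x)}\Big)^{-s/\lambda},\qquad\text{so that}\qquad e^{sH(L_*-\eps_1/2)}\le F\le e^{sHL_*}.
\]
For $k=1,2,3$, the $k$-th derivative of $HL$ in the entry $\xi_i^\mu$ is bounded, by (\ref{ell}), by
\[
C_\alpha|x_\mu|^k+CH\ell_\mu^2(H\ell_\mu)^{-k}\le C_\alpha\ell_\mu^k .
\]
Hence the $k$-th derivative of $\log F$ is bounded by $C'\ell_\mu^k$. Here and below, $C'$ depends only on $\alpha$ and $\lambda$.

Regard $F$ as a function $g(t)$ of this one entry. Then
\[
g(t)\ge g(0)e^{-C'|t|},\qquad |g'''(t)|\le C'\ell_\mu^3\,g(0)\,e^{C'|t|}.
\]
A uniform sign $\xi$ and a standard normal $G$ have the same first two moments, so Taylor's formula gives $\E g(\xi)\le(1+C'\ell_\mu^3)\,\E g(G)$. Replacing the entries one at a time, we find for dichotomic couplings
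\[
\E F\le e^{C'A^3\delta H}\,\E_{\rm G}F\le e^{3sH\eps_1/2},
\]
provided that $\delta$ is small in terms of $A$ and the earlier constants. Markov's inequality yields
\begin{equation}\label{minloss}
\Pr(L_*>3\eps_1)\le e^{-sH\eps_1}.
\end{equation}

\medskip
\emph{Step 3: exclusion of large overlaps.} From now on the couplings are dichotomic. Let $\langle\cdot\rangle$ be the average over $(h,x)$ with weights proportional to $e^{-\lambda HL}$. Let $\mathcal I$ be the family of sets $I$ with $\sum_{\mu\in I}\ell_\mu^2\le9$. Each $I\in\mathcal I$ has $|I|\le9P/\log^2P$ and $|x_I|\le3/A$. In particular $|\mathcal I|=e^{o(H)}$.

For $I\in\mathcal I$, define $L_I$ by setting the columns in $I$ to zero in the first sum of (\ref{loss}) and omitting $\mu\in I$ from the second. The corresponding average $\langle\cdot\rangle_I$ is independent of these columns. A normalized sum $\Sigma$ of independent signs satisfies $\E e^{\Sigma^2/4}\le\sqrt2$, so
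\[
\E\big\langle e^{H|m(h)_I|^2/4}\big\rangle_I\le2^{|I|/2}=e^{o(H)} .
\]
Outside an event of probability $e^{-H/A+o(H)}+Ce^{-P}$, we thus have (\ref{norms}) and, for all $I\in\mathcal I$,
\[
\big\langle e^{H|m_I|^2/4}\big\rangle_I\le e^{H/A},\qquad\text{whence}\qquad\langle|m_I|^2\rangle_I\le4/A
\]
by Jensen's inequality. Under (\ref{norms}) we also have
\[
-C_\alpha/A\le L-L_I\le2|m_I|^2+C_\alpha/A .
\]
We use the lower bound in the numerator below, and the upper bound with Jensen's inequality in the denominator:
\[
\big\langle e^{H|m_I|^2/4}\big\rangle=\frac{\langle e^{H|m_I|^2/4}\,e^{-\lambda H(L-L_I)}\rangle_I}{\langle e^{-\lambda H(L-L_I)}\rangle_I}\le e^{C_\alpha\lambda H/A}.
\]
Choose $A$ with $C_\alpha\lambda/A\le\eps_1/8$ and $9/A^2\le\eps_1$. Then the pairs with $|m_I|^2>\eps_1$ for some $I\in\mathcal I$ have total weight at most $e^{-H\eps_1/8+o(H)}$.

\medskip
\emph{Step 4: the seed.} Suppose in addition that $L_*\le3\eps_1$. The pairs with $L>4\eps_1$ then have total weight at most $e^{-\lambda H\eps_1/2}$. So there is a pair $(h,x)$ with $L\le4\eps_1$ for which $z=m(h)-x$ satisfies $|z_I|^2\le4\eps_1$ for all $I\in\mathcal I$.

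Since $|z|\le3$, the set $I=\{\mu:|z_\mu|>\ell_\mu\}$ belongs to $\mathcal I$. Outside it, $z_\mu^2\le2\ell_\mu^2\psi(z_\mu/\ell_\mu)^2$. Hence $|z|^2\le4\eps_1+8\eps_1=\eps^2$. The first sum in (\ref{loss}) shows that at most $4\eps_1H\le\eps^2H$ helpers have $h_i\,\xi_i\cdot x<\kappa/2$. Thus $(h,x)$ is an $\eps$-seed. By (\ref{minloss}) and Step 3, the excluded events have probability at most $e^{-cH}$ with $c=c(\alpha,\eps)>0$. \qed

\section*{Appendix C: The unavoidable background}

We prove Theorem~\ref{th:cost}. The idea is that, near a broad target, the unused strategies exert a force which the mean field cannot balance.

Let $\xi$ be uniform on $\{-1,1\}^P$, put $\sgn0=1$, and define
\[
\Psi(v)=\E\big[\xi\,\sgn(\xi\cdot v)\big],\qquad \Delta(v)=\frac1H\sum_i\xi_i\,\sgn(\xi_i\cdot v)-\Psi(v).
\]

\begin{lemma}\label{lem:chain}
Let $a\in(0,1]$ and $\alpha\le a^2/C$. With probability tending to one, $|\Delta(v)-\Delta(w)|\le Ca^{1/4}\sqrt\alpha$ for all $v,w\in\R^P$ such that $\Pr\big(\sgn(\xi\cdot v)\ne\sgn(\xi\cdot w)\big)\le a$.
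\end{lemma}

\begin{proof}
Let $D$ be the supremum in question. It is the supremum of the centred empirical process indexed by the functions $\varphi(\xi)\,\xi\cdot u$, where $|u|\le1$ and $\varphi=\sgn(\xi\cdot v)-\sgn(\xi\cdot w)$. We use standard bounds for classes of Vapnik--Chervonenkis dimension $O(P)$ \cite[Chapter 8]{Ver}.

With exponentially high probability, (\ref{norms}) holds and every such $\varphi$ is nonzero on at most a fraction $a+C\sqrt\alpha\le2a$ of the rows. Work on this event, in the empirical $L^2$ norm. By (\ref{norms}), the product of $\xi\cdot u$ with a bounded function supported on a fraction $d$ of the rows has norm at most $C(\sqrt\alpha+d^{1/3})$. So the class has radius at most $Ca^{1/3}$.

For $t\le1$ the class is covered by $(C/t)^{CP}$ balls of radius $Ct$. To see this, take a $t$-net for $u$. If $t\ge\sqrt\alpha$, approximate each of the two half-spaces up to a fraction $t^3$ of the rows, which takes $(C/t)^{CP}$ representatives. If $t<\sqrt\alpha$, keep all the sign patterns, of which there are at most $(eH/P)^P\le(C/t)^{2P}$ for each half-space.

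Symmetrization and Dudley's entropy bound give $\E D\le Ca^{1/4}\sqrt\alpha+o(1)$. The exceptional event contributes $o(1)$ because the functions are bounded by $2\sqrt P$.

Finally, let $u$ belong to a maximizer. Resampling the row $\xi_i$ as $\xi_i'$ decreases $D$ by at most $2(|\xi_i\cdot u|+|\xi_i'\cdot u|)/H$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\operatorname{Var}D\le8H^{-2}(\E\|\Xi\|^2+H)\to0$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $|v|=1$, $\delta_1\in(0,1)$ and $I_0=\{\mu:|v_\mu|>\delta_1\}$. If $|v_{I_0^c}|\ge1/2$, there is a scalar $b$ such that $|(\Psi(v)-bv)_{I_0^c}|\le C\delta_1^{1/4}$.
\end{lemma}

\begin{proof}
Let $f(t)=\tanh(t/\sqrt{\delta_1})$. The Berry--Esseen theorem, applied to the coordinates outside $I_0$, gives $\Pr(|\xi\cdot v|\le t)\le C(t+\delta_1)$. By Bessel's inequality,
\[
\big|\Psi(v)-\E[\xi f(\xi\cdot v)]\big|^2\le\E\big[(\sgn-f)(\xi\cdot v)^2\big]\le C\sqrt{\delta_1}.
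\]
Put $b=\E f'(\xi\cdot v)$. Averaging over $\xi^\mu$ and using the trapezoidal rule, we get $|\E[\xi^\mu f(\xi\cdot v)]-bv_\mu|\le C|v_\mu|^3\delta_1^{-3/2}$. Outside $I_0$ these errors have Euclidean norm at most $C\sqrt{\delta_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cost}]
Fix an absolute $a$ for which the bound of Lemma~\ref{lem:chain} is at most $0.1\sqrt\alpha$. The absolute constants $c_0$ and $\alpha_0$ will be small in terms of $a$. Given $\alpha$, choose $\delta_1$ for which the bound of Lemma~\ref{lem:linear} is at most $0.1\sqrt\alpha$, and put $\delta=c_0\delta_1/3$.

\medskip
\emph{The force at a target.} The unit vectors with at most $c_0P$ nonzero entries and $\|w\|_\infty\le3\delta$ contain a $c_0$-net $\mathcal W$ of size at most $\exp(Cc_0\log(1/c_0)P)$. We claim that, with probability tending to one, every $w\in\mathcal W$ satisfies
\begin{equation}\label{force}
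|\Delta(w)|\ge0.9\sqrt\alpha,\qquad |\Delta(w)_I|\le0.1\sqrt\alpha\quad\text{whenever }|I|\le2c_0P .
\end{equation}
Given the columns in the support of $w$, the other coordinates of $\Delta(w)$ are independent averages of $H$ uniform signs. By Bernstein's inequality, the first bound fails with probability at most $2e^{-cP}$.

For a fixed unit vector $u$, the variable $\Delta(w)\cdot u$ is sub-Gaussian with variance proxy $C/H$, so it exceeds $0.05\sqrt\alpha$ with probability at most $2e^{-cP}$. The second bound follows by letting $u$ range over $1/2$-nets of the unit spheres of the sets $I$, which involves $\exp(Cc_0\log(1/c_0)P)$ vectors. For small $c_0$, a union bound proves the claim.

\medskip
\emph{The equation for a stable state.} If $h$ is stable, then $h_i\,\xi_i\cdot m(h)\ge P/H>0$ for all $i$. With $v=m(h)/|m(h)|$ we therefore have
\begin{equation}\label{fixed}
|m(h)|\,v=\Psi(v)+\Delta(v).
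\end{equation}
Since $|\Delta(0)|\to\sqrt\alpha$ in probability, Lemma~\ref{lem:chain} with $a=1$ gives $\sup_v|\Delta(v)|\le C\sqrt\alpha$. Khinchin's inequality gives $\Psi(v)\cdot v=\E|\xi\cdot v|\ge1/\sqrt3$. Hence $|m(h)|\ge1/2$.

\medskip
\emph{The contradiction.} Suppose that $|m(h)-y|<c_0$ for some $y$ as in the theorem. Then $|y|\ge1/3$, and there is $w\in\mathcal W$ with $|v-w|\le5c_0$. By the Berry--Esseen and Chebyshev inequalities, the signs of $\xi\cdot v$ and $\xi\cdot w$ differ with probability at most
\[
\Pr\big(|\xi\cdot w|\le\sqrt{c_0}\big)+\Pr\big(|\xi\cdot(v-w)|\ge\sqrt{c_0}\big)\le C\sqrt{c_0}\le a .
\]
So $|\Delta(v)-\Delta(w)|\le0.1\sqrt\alpha$.

Let $S$ be the support of $w$ and $I_0=\{\mu:|v_\mu|>\delta_1\}$. We have $|I_0|\le\delta_1^{-2}$, so $|w_{I_0}|\le c_0$ and $|v_{S\setminus I_0}|\ge1-6c_0\ge1/2$. By (\ref{fixed}) and Lemma~\ref{lem:linear}, there is a scalar $b'$ with
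\[
\big|(\Delta(w)-b'v)_{I_0^c}\big|\le0.2\sqrt\alpha .
\]
Restricting to $S\setminus I_0$ and using (\ref{force}), we get $|b'|\le0.6\sqrt\alpha$. Outside $S\cup I_0$ the vector $v$ has norm at most $5c_0$, so there $\Delta(w)$ has norm at most $(0.2+3c_0)\sqrt\alpha$. On $S\cup I_0$ it has norm at most $0.1\sqrt\alpha$, again by (\ref{force}). Thus $|\Delta(w)|\le(0.3+3c_0)\sqrt\alpha$, which contradicts the first bound in (\ref{force}).
\end{proof}

\end{document}
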